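# Recovery of the solution and of the drift coefficient for the fractional stochastic heat equation from a small window via power variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic heat equation on $\mathbb R^d$ with the fractional Laplacian of order $\alpha\in(0,2)$ and a multiplicative noise that is white in time, white or Riesz correlated in space, and satisfies Dalang's condition. The reaction and diffusion coefficients are known and Lipschitz. When the diffusion coefficient is $C^2$, bounded away from zero and constant on no interval, we prove the following dichotomy. The values of the solution in an arbitrarily small ball during a time interval almost surely determine its values on the whole space during that interval if and only if $d\ge\alpha$. The noise is not observed. For $d\ge\alpha$, the same observations determine the closure of an unknown domain. For an operator in divergence form, with $d\ge\alpha$, they determine on the whole space a bounded measurable drift coefficient that is a positive constant in the ball. This last result holds for additive noise and for a class of nonlinear diffusion coefficients.

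## 1 Introduction

In this work we ask how much can be learned about the fractional stochastic heat equation

$$\frac{\partial u}{\partial t}(t,x)=-\theta(-\Delta)^{\frac\alpha2}u(t,x)+b(u(t,x))+\sigma(u(t,x))\dot W(t,x),\qquad t\ge0,\ x\in\mathbb R^d,\tag{1}$$

from one trajectory observed in a window $I\times U$. Here $I=[T_1,T_2]$ with $0<T_1<T_2$ and $U$ is an open ball, and both may be arbitrarily small. The drift parameter $\theta$ is positive and $b,\sigma$ are Lipschitz. The noise is white in time with spatial spectral density $|\xi|^{-\gamma}$. We always assume

$$0<\alpha<2,\qquad 0\le\gamma<d<\alpha+\gamma .\tag{2}$$

The last inequality is Dalang's condition.

Power variations have been used to estimate the coefficients of the standard heat equation in [19, 2, 5, 14], among many other works. Mahdi Khalil and Tudor [18] treated (1) with additive noise. They estimated $\theta$ from temporal and spatial variations, and they raised the problem of bounded domains. Nonlinear fractional equations were then considered in [10, 17]. All these results concern the coefficients at the place where the solution is observed. The operator $(-\Delta)^{\alpha/2}$ couples that place to the whole space, but the coupling is through a smooth function, and the limits of the usual variations do not see it.

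We show that a finer variation sees this function exactly. With $\alpha,\gamma,b,\sigma$ known, we obtain the following results.

- Let $d\ge\alpha$, and let $\sigma$ be $C^2$, without zeros and constant on no interval. Then $u$ on $I\times\mathbb R^d$ is almost surely a function of $u$ on $I\times U$ (Theorem 1). This function does not depend on $\theta$, on the initial value, or on the equation satisfied outside $U$. For the Dirichlet problem, the window therefore determines the closure of the domain (Corollary 2).
- Let $d\ge\alpha$, and let the operator be in divergence form, with a bounded measurable coefficient $\vartheta\ge0$ that is a positive constant in $U$. Then the window determines $\vartheta$ on the whole space (Theorem 2). Here $\sigma$ has three bounded derivatives, has no zeros, and is not affine with nonzero slope on any interval. The additive noise of [18] is included.
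- The first result fails if $d<\alpha$ and $\inf|\sigma|>0$. It also fails in every dimension for the linear equation with additive noise (Theorem 3).

The mechanism is the following. The exterior acts on the window through an influx $J(t,x)$, which is a Riesz potential of the unobserved part of $u(t,\cdot)$. If we subtract the observed terms in (1) and divide by $\sigma(u)$, we are left with

$$\dot W+J/\sigma(u).$$

The Cameron–Martin space of the noise has spatial regularity $\gamma/2$. When $\sigma$ is constant, the second term is smooth and the noise hides it. Otherwise this term is as rough as $u$, whose regularity is

$$H=\frac{\alpha+\gamma-d}{2}\in\Big(0,\frac\alpha2\Big).$$

Now $H\le\gamma/2$ exactly when $d\ge\alpha$. In that case $J$ can be read off as the amplitude of a known rough signal, and a Riesz potential of this order determines its density.

Several ingredients are known. The threshold $d\ge\alpha$ is that of Huebner and Rozovskii [15] for a zero order coefficient in a linear equation; see also [1]. We freeze the diffusion coefficient as in [9, 10]. The injectivity of the Riesz potential goes back to M. Riesz [20]. It underlies the fractional Calderón problem [11, 6, 7], and the last step of Theorem 2 is the one used in [7]. In these inverse problems, and in the recent single measurement result [16], the experimenter chooses the input. In [13] a manifold is recovered from a wave driven by white noise, but over an infinite time horizon. Here the horizon is finite, an unknown forcing acts everywhere including the window, and we recover the random state itself. We are not aware of an earlier result of this kind.

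Section 2 contains the properties of the solution, its variations and the estimator of the influx. In Section 3 we recover the solution, the domain and the drift coefficient. Section 4 treats the cases where the solution cannot be recovered.

The letters $c,C$ stand for positive constants whose values may vary. We write $\|\cdot\|_k$ for the norm of $L^k(\Omega)$, $\langle\cdot,\cdot\rangle$ for the pairing in $L^2(\mathbb R^d)$, $u_t=u(t,\cdot)$, and $\mu_m$ for the $m$th moment of a standard normal variable. We put

$$\Lambda f(x)=(-\Delta)^{\frac\alpha2}f(x)=c_{d,\alpha}\,\mathrm{p.v.}\!\int\frac{f(x)-f(y)}{|x-y|^{d+\alpha}}dy,\qquad \mathcal Rf(x)=\int\frac{f(y)}{|x-y|^{d+\alpha}}dy .$$

Thus $\Lambda f=-c_{d,\alpha}\mathcal Rf$ outside the support of $f$.

## 2 The fractional heat equation observed in a window

### 2.1 General properties of the solution

On a filtered probability space, $W$ is a Wiener process with covariance

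$$\mathbf E\,W_t(f)W_s(g)=(t\wedge s)\langle f,g\rangle_{\mathcal H},\qquad \|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f(\xi)|^2|\xi|^{-\gamma}d\xi .$$

For $\gamma>0$ the spatial covariance is a multiple of $|x-y|^{\gamma-d}$, and for $\gamma=0$ the noise is white. Let $k\ge2$ and let $X$ be predictable with $\|X(s,y)\|_k\le g_s(y)$. Then

$$\Big\|\iint X\,dW\Big\|_k^2\le C\int\|g_s\|_{\mathcal H}^2\,ds,\qquad \|g\|_{\mathcal H}^2\le C\|g\|_{L^1}^{1+\gamma/d}\|g\|_{L^\infty}^{1-\gamma/d}.\tag{3}$$

The first bound follows from the Burkholder and Minkowski inequalities. The second follows by splitting the Riesz kernel at a suitable radius.

For predictable fields $w,F,\Sigma$ and an open set $O$, we say that

$$\partial_tw=-\theta\Lambda w+F+\Sigma\dot W\quad\text{in }O\tag{4}$$

if, for every $t$ and every $f\in C_c^\infty(O)$, almost surely

$$\langle w_t-w_0,f\rangle=\int_0^t\big(-\theta\langle w_s,\Lambda f\rangle+\langle F_s,f\rangle\big)ds+\int_0^t\!\!\int\Sigma f\,dW .$$

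**Definition 1.** Let $\theta>0$ and $q\in C^\infty(U)$. A *local solution with parameters* $(\theta,q)$ is a predictable field $u$ on $[0,T_2]\times\mathbb R^d$ such that $\sup_{t,x}\|u(t,x)\|_k<\infty$ for every $k$ and

$$\partial_tu=-\theta\Lambda u+qu+b(u)+\sigma(u)\dot W\quad\text{in }U.$$

No equation is imposed outside $U$. The potential $q$ will be needed only for Theorem 2.

Examples are obtained in the usual way. Let $p_t(x,y)$ be a symmetric sub-Markov transition density with $p_t\le Ct^{-d/\alpha}$ for $t\le T_2$. By (3), $\|p_t(x,\cdot)\|^2_{\mathcal H}\le Ct^{-(d-\gamma)/\alpha}$, which is integrable by (2). For a bounded initial value, Picard iteration as in [8] gives a unique mild solution with bounded moments. By the stochastic Fubini theorem it is a weak solution. In particular:

- The solution of (1) on $\mathbb R^d$ is a local solution with $q=0$ in every ball.
- The solution of the Dirichlet problem in an open set $D$ is defined by the density of the stable process killed on leaving $D$, and it vanishes outside $D$. It is a local solution with $q=0$ in every ball contained in $D$.

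Initial values are always assumed bounded in these examples.

We measure increments with a smooth filter. Fix a real even Schwartz function $\phi$ such that $\hat\phi$ is supported in $\{\frac12\le|\xi|\le2\}$ and $\sum_{j\ge0}\hat\phi(2^{-j}\xi)=1$ for $|\xi|\ge1$. The letter $N$ always ranges over $1,2,4,\dots$. Put

$$\phi_N=N^d\phi(N\cdot),\qquad \Pi_Nf=\phi_N*f,\qquad K^N_t=e^{-t\theta\Lambda}\phi_N .$$

By scaling and integration by parts in the Fourier integral, for every $r$,

$$|K_t^N(z)|+N^{-1}|\nabla K^N_t(z)|\le C_rN^d(1+N|z|)^{-r}e^{-ctN^\alpha}.\tag{5}$$

**Lemma 1.** Let $k\ge2$, $0\le p<\alpha$ and $\chi\in C_c^\infty(O)$. Assume (4), with $\|w(t,x)\|_k\le A(1+|x|)^p$ everywhere and $\|F\|_k+\|\Sigma\|_k\le A$ on the support of $\chi$. Then $v=\chi w$ satisfies

$$\Pi_Nv(t,x)=K_t^N*v_0(x)+\int_0^t\!\!\int K^N_{t-s}(x-y)(\chi\Sigma)(s,y)W(ds,dy)+R_N(t,x),\tag{6}$$

with $\|R_N(t,x)\|_k\le CAN^{-\alpha/2}$. Moreover, for $s,t\ge t_0>0$,

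$$\|v(t,x)-v(s,y)\|_k\le CA\big(|x-y|^H+|t-s|^{H/\alpha}\big),\tag{7}$$

$$\sup_x\|\Pi_Nv(t,x)\|_k+\int\|\Pi_Nv(t,x)\|_k\,dx\le CAN^{-H}.\tag{8}$$

The constants do not depend on the time horizon. If $w_0=0$, one may take $t_0=0$.

In (7), $v$ denotes the sum of its Littlewood–Paley series, which agrees with $\chi w$ almost everywhere.

*Proof.* We use the time dependent test function $\chi K$, where $K=K^N_{t-s}(x-\cdot)$. This is allowed by the stochastic Fubini theorem, and it gives (6) with

$$R_N(t,x)=\int_0^t\big(\langle F_s,\chi K\rangle-\theta\langle w_s,\Lambda(\chi K)-\chi\Lambda K\rangle\big)ds .$$

We have

$$\Lambda(\chi K)-\chi\Lambda K=K\Lambda\chi-c_{d,\alpha}\int\frac{(\chi(\cdot+z)-\chi)(K(\cdot+z)-K)}{|z|^{d+\alpha}}dz .$$

By (5), $\|K(\cdot+z)-K\|_{L^1}\le C(N|z|)^{\alpha/2}e^{-c(t-s)N^\alpha}$. The function $(1\wedge|z|)|z|^{-d-\alpha/2}$ is integrable, so the commutator has $L^1$ norm at most $CN^{\alpha/2}e^{-c(t-s)N^\alpha}$. At a point $y$ at distance at least one from the support of $\chi$, it is bounded by $C\|K\|_{L^1}(1+|y|)^{-d-\alpha}$. Hence the same $L^1$ bound holds with the weight $(1+|y|)^p$. Integration in $s$ gives the bound on $R_N$.

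By (3) and (5), the stochastic integral in (6) has norm at most $CAN^{(d-\gamma-\alpha)/2}=CAN^{-H}$. The initial term has norm at most $CAe^{-ctN^\alpha}$. Since $H<\alpha/2$, we obtain the bound on the supremum in (8).

On functions with spectrum in $\{N/2\le|\xi|\le2N\}$, the operators $\nabla$ and $e^{-h\theta\Lambda}-1$ are convolutions with kernels of $L^1$ norm at most $CN$ and $ChN^\alpha$. For $s<t$ we apply (6) starting from time $s$, and we get

$$\|\Pi_Nv(t,x)-\Pi_Nv(s,y)\|_k\le CAN^{-H}\Big(1\wedge\big(N|x-y|+(N^\alpha|t-s|)^{1/2}\big)\Big).$$

The remaining low frequency part of $v$ is its convolution with a fixed Schwartz function. In $L^k(\Omega)$ this part is bounded, Lipschitz in space and, by (4), $\frac12$-Hölder in time. Summation over $N$ gives (7).

Finally, $v$ has compact support, so (7) implies $\int\|v(t,x-z)-v(t,x)\|_kdx\le CA|z|^H$. Since $\int\phi=0$, this gives the bound on the integral in (8). ∎

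By Kolmogorov's criterion, a local solution has a version that is continuous on $(0,T_2]\times U$. We always use this version.

We call a quantity *observable* if it is almost surely equal to a Borel function of $u|_{I\times U}$ that depends only on $\alpha,\gamma,b,\sigma,I,U$. An almost sure limit of a sequence of observable quantities is observable.

### 2.2 Variations of the solution

In the rest of this section, $u$ is a local solution and $B$ is a ball with $\overline B\subset U$. We fix $\chi\in C_c^\infty(U)$ equal to one near $\overline B$, and we put $v=\chi u$. The field $v$ is observable on $I\times\mathbb R^d$. Let

$$\kappa=\frac1{2(2\pi)^d}\int|\hat\phi(\xi)|^2|\xi|^{-\gamma-\alpha}d\xi .$$

The next law of large numbers is of a familiar type. We need it in a form that allows arbitrary random weights.

**Proposition 1.** Almost surely, as $N\to\infty$,

$$N^{2H}(\Pi_Nv)^2\longrightarrow\frac\kappa\theta\,\sigma(u)^2\quad\text{weakly in }L^2(I\times B).\tag{9}$$

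In particular, on the event that $\sigma(u)$ is not identically zero in $I\times B$,

$$\widehat\theta_N=\frac{\kappa\int_{I\times B}\sigma(u)^2}{N^{2H}\int_{I\times B}(\Pi_Nv)^2}\longrightarrow\theta\quad\text{almost surely}.$$

*Proof.* Let $\tau=N^{-\alpha/2}$, with $N$ so large that $\tau<T_1/2$. Put

$$G_N(t,x)=N^H\int_{t-\tau}^t\!\int K^N_{t-s}(x-y)W(ds,dy).$$

This Gaussian variable is independent of $\mathcal F_{t-\tau}$. By Plancherel's formula its variance is $\kappa/\theta+O(e^{-cN^{\alpha/2}})$.

Lemma 1, with a larger cutoff, shows that $\chi\sigma(u)$ satisfies (7) for times larger than $T_1/2$. In (6), we discard the initial term, the remainder and the integral over $[0,t-\tau]$. We then replace $(\chi\sigma(u))(s,y)$ by its value at $(t-\tau,x)$. By (3) and (5), uniformly on $I\times B$,

$$\big\|N^H\Pi_Nv(t,x)-\sigma(u(t-\tau,x))G_N(t,x)\big\|_k\le C\big(N^{H-\alpha/2}+\tau^{H/\alpha}+N^{-H}\big).\tag{10}$$

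Let $m\in\{2,4\}$ and let $\psi$ be bounded and deterministic. The variables

$$X_t=\int_B\psi(t,x)\,\sigma(u(t-\tau,x))^m\big(G_N(t,x)^m-\mathbf EG_N(t,x)^m\big)dx$$

are adapted and bounded in $L^2(\Omega)$, and $\mathbf E[X_t\mid\mathcal F_{t-\tau}]=0$. Hence $\mathbf EX_tX_s=0$ for $|t-s|\ge\tau$, and $\|\int_IX_tdt\|_2\le C\tau^{1/2}$. Together with (7) and (10), this gives, for some $\varepsilon>0$,

$$\mathbf E\Big|\int_{I\times B}\psi\,(N^H\Pi_Nv)^m-\mu_m\Big(\frac\kappa\theta\Big)^{m/2}\int_{I\times B}\psi\,\sigma(u)^m\Big|\le CN^{-\varepsilon}.$$

The right side is summable over dyadic $N$, so the convergence is almost sure. The case $m=4$, $\psi=1$ shows that the left side of (9) is almost surely bounded in $L^2(I\times B)$. The case $m=2$, for indicators of rational boxes, identifies its weak limit. ∎

The covariation with $u$ acts as a derivative with respect to the value of $u$.

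**Lemma 2.** Let $\Psi(t,x,z)$ be a jointly measurable random function on $I\times\mathbb R^d\times\mathbb R$. Assume that it is $C^1$ in $x$, $C^2$ in $z$, and zero for $x\notin B$. Assume also that

$$|\nabla_x\Psi|+|\partial_z\Psi|+|\partial_z^2\Psi|\le A_t(1+|z|),\qquad \sup_t\|A_t\|_k<\infty\ \text{ for all }k.$$

Then, almost surely,

$$N^{2H}\int_I\big\langle\Psi(t,\cdot,v_t),\Pi_N^2v_t\big\rangle dt\longrightarrow\frac\kappa\theta\int_{I\times B}\partial_z\Psi(t,x,u)\,\sigma(u)^2\,dx\,dt .$$

*Proof.* By Taylor's formula and (7),

$$\big\|\Psi(t,y,v_t(y))-\Psi(t,x,v_t(x))-\partial_z\Psi(t,x,v_t(x))(v_t(y)-v_t(x))\big\|_2\le C\big(|x-y|+|x-y|^{2H}\big).$$

We integrate against $\phi_N(x-y)\,dy$ and use $\int\phi=0$. This gives

$$\Pi_N[\Psi(t,\cdot,v_t)]=\partial_z\Psi(t,\cdot,v_t)\,\Pi_Nv_t+r_N,\qquad\sup_{t,x}\|r_N\|_2\le C(N^{-1}+N^{-2H}).$$

The operator $\Pi_N$ is symmetric. By (8), the contribution of $r_N$ to the left side of the statement has $L^1(\Omega)$ norm at most $C(N^{H-1}+N^{-H})$, which is summable. The main term converges by (9), since $\partial_z\Psi(t,x,u)$ almost surely belongs to $L^2(I\times B)$. ∎

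### 2.3 An estimator for the nonlocal part of the drift

We define the influx by

$$J(t,x)=\theta c_{d,\alpha}\,\mathcal R\big[(1-\chi)u_t\big](x),\qquad x\in B.\tag{11}$$

It is smooth in $x$. Each of its spatial derivatives is bounded on $B$ by $C\int|u(t,y)|(1+|y|)^{-d-\alpha}dy$, and this variable has moments of all orders, uniformly in $t$.

For $f\in C_c^\infty(B)$ and $t\in I$, put

$$Z_t(f)=\langle v_t-v_{T_1},f\rangle+\int_{T_1}^t\big(\theta\langle v_s,\Lambda f\rangle-\langle b(v_s),f\rangle\big)ds .$$

This variable is computed from the window and from $\theta$. If we write $u=v+(1-\chi)u$ in Definition 1, we find

$$Z_t(f)=\int_{T_1}^t\langle J_s+qu_s,f\rangle ds+\int_{T_1}^t\!\int\sigma(u)f\,dW .$$

Let $\Phi$ be an adapted observable field, supported in a fixed compact subset of $B$ and Hölder continuous from $I\times\mathbb R^d$ to $L^4(\Omega)$. We set

$$\int\Phi\,dZ=\int_I\langle\Phi_t,J_t+qu_t\rangle dt+\int_I\!\int\Phi\,\sigma(u)\,dW .\tag{12}$$

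This integral is also computed from the window and from $\theta$. Indeed, let $(t_i)$ be the uniform partition of $I$ into $2^l$ intervals. Let $(\rho_j)$ be a smooth nonnegative partition of unity, with $\rho_j$ supported within distance $C2^{-l}$ of $x_j=2^{-l}j$, $j\in\mathbb Z^d$. For large $l$, the finite sum

$$\sum_{i,j}\Phi(t_i,x_j)\big(Z_{t_{i+1}}(\rho_j)-Z_{t_i}(\rho_j)\big)$$

equals the right side of (12) with $\Phi$ replaced by a field whose distance from $\Phi$ in $L^4(\Omega)$ is at most $C2^{-cl}$. By (3) and the Borel–Cantelli lemma, these sums converge almost surely to (12).

Assume now that $\sigma$ is $C^2$. For an integer $l\ge1$, let $O_l=\{z:|z|<l,\ |\sigma(z)|>1/l\}$. Choose $g_l\in C_c^2(\mathbb R)$ equal to $1/\sigma$ on $O_l$. For $\psi\in C_c^\infty((T_1,T_2)\times B)$, our estimator is

$$V_n(\psi,l)=\int\psi\,g_l(v)\,Y_n\,dZ,\qquad Y_n=\frac1n\sum_{j=1}^n2^{2Hj}\,\Pi_{2^j}^2v .\tag{13}$$

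The integrand is Hölder continuous by (7). The average over the scales is needed only in the critical case $d=\alpha=1$.

**Proposition 2.** Assume that $d\ge\alpha$ and that $\sigma$ is $C^2$. Put

$$\Xi=q\,\sigma(u)-(J+qu)\,\sigma'(u).\tag{14}$$

Almost surely on the event $\{u(\operatorname{supp}\psi)\subset O_l\}$,

$$V_{n^2}(\psi,l)\longrightarrow\frac\kappa\theta\int_{I\times B}\psi\,\Xi\qquad\text{as }n\to\infty.\tag{15}$$

Consequently, $\Xi$ is observable almost everywhere on $\{(t,x)\in I\times B:\sigma(u(t,x))\ne0\}$.

*Proof.* We split $V_n$ according to (12). For the first term we apply Lemma 2 to

$$\Psi(t,x,z)=\psi(t,x)\,g_l(z)\big(J(t,x)+q(x)z\big),$$

and we take Cesàro means. For $z\in O_l$,

$$\sigma(z)^2\,\partial_z\frac{J+qz}{\sigma(z)}=q\sigma(z)-(J+qz)\sigma'(z).$$

So, on the given event, the first term converges to the right side of (15).

On this event $\psi g_l(v)\sigma(u)=\psi$. By the local property of stochastic integrals, the second term coincides there almost surely with

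$$M_n=\int_I\!\int\psi\,Y_n\,dW .$$

Let $\mathbb H$ be the inhomogeneous Sobolev space of order $-\gamma/2$. We have $\|\psi_tY\|_{\mathcal H}\le C\|Y\|_{\mathbb H}$. For the frequencies $|\xi|\ge1$, this holds because multiplication by $\psi_t$ is bounded on $\mathbb H$. For $|\xi|\le1$, it holds because $|\widehat{\psi_tY}(\xi)|\le C\|Y\|_{\mathbb H}$ and $|\xi|^{-\gamma}$ is locally integrable.

The terms of $Y_n$ have spectra in dyadic annuli with bounded overlap. By (8), $\mathbf E\|\Pi_N^2v_t\|^2_{L^2}\le CN^{-2H}$. Therefore

$$\mathbf EM_n^2\le\frac C{n^2}\sum_{j=1}^n2^{4Hj}\,2^{-\gamma j}\,2^{-2Hj}=\frac C{n^2}\sum_{j=1}^n2^{(\alpha-d)j}\le\frac Cn .$$

Hence $M_{n^2}\to0$ almost surely, and (15) follows.

If the relatively open set $\{\sigma(u)\neq0\}$ is not empty, Proposition 1 gives $\theta$, and so the variables (13) can be computed. The convergence (15) holds simultaneously for all $l$ and for all mollifiers $\psi$ with rational center and radius. Lebesgue's differentiation theorem then gives $\Xi$ almost everywhere on this set. ∎

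## 3 Recovery of the solution and of the drift coefficient

### 3.1 Inversion of the Riesz potential

The following fact is classical [20, 11]. We include a proof, based on the Kelvin transform, because we need the inverse to be measurable.

**Lemma 3.** Let $\int|w(y)|(1+|y|)^{-d-\alpha}dy<\infty$, and let $w=0$ near $x_0$. Then $w$ is obtained almost everywhere, through linear combinations and limits, from the derivatives of $\mathcal Rw$ at $x_0$.

*Proof.* Take $x_0=0$ and put

$$\tilde w(z)=|z|^{\alpha-d}w(z/|z|^2),\qquad P(x,z)=1-2x\cdot z+|x|^2|z|^2 .$$

The function $\tilde w$ is integrable and has compact support. For small $x$, the substitution $y=z/|z|^2$ gives

$$\mathcal Rw(x)=\int P(x,z)^{-(d+\alpha)/2}\,\tilde w(z)\,dz .$$

Since $|\nabla_xP|^2=4|z|^2P$ and $\Delta_xP=2d|z|^2$, we have

$$\partial_{x_j}P^{-\nu}=2\nu(z_j-x_j|z|^2)P^{-\nu-1},\qquad \Delta_xP^{-\nu}=2\nu(2\nu+2-d)|z|^2P^{-\nu-1}.$$

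Hence, for $\nu\ge(d+\alpha)/2$,

$$\frac1{2\nu}\Big(\partial_{x_j}+\frac{x_j}{2\nu+2-d}\,\Delta_x\Big)P^{-\nu}=z_j\,P^{-\nu-1}.$$

We iterate this identity and use $P(0,z)=1$. It follows that every moment of $\tilde w$ is a fixed finite linear combination of derivatives of $\mathcal Rw$ at zero. The moments give the Fourier transform of $\tilde w$ as an everywhere convergent power series. Fourier inversion with Gaussian summation then gives $\tilde w$ almost everywhere. ∎

### 3.2 The solution on the whole space

We can now prove the main result. Consider the observable set of times

$$\mathcal T=\{t\in I:\ x\mapsto\sigma(u(t,x))\text{ is not constant on }U\}.$$

**Theorem 1.** Assume (2) and $d\ge\alpha$. Let $b,\sigma$ be Lipschitz, with $\sigma$ of class $C^2$. There is a Borel function $\Theta:C(I\times U)\times I\times\mathbb R^d\to\mathbb R$, depending only on $\alpha,\gamma,b,\sigma,I,U$, with the following property. For every $\theta>0$ and every local solution $u$ with parameters $(\theta,0)$, almost surely

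$$u(t,y)=\Theta\big(u|_{I\times U},t,y\big)\quad\text{for almost every }(t,y)\in\mathcal T\times\mathbb R^d .$$

If $\sigma$ is constant on no interval, then almost surely $\mathcal T$ contains almost every $t\in I$ at which $\sigma(u(t,\cdot))$ is not identically zero on $U$. If in addition $\sigma$ has no zeros, then $\mathcal T$ has full measure in $I$.

*Proof.* We exhaust $U$ by a sequence of balls $B$, each with its cutoff $\chi$. We work on the almost sure event where Propositions 1 and 2 hold for all of them.

Let $t\in\mathcal T$. The set $u(t,U)$ is an interval on which $\sigma^2$ is not constant, so $(\sigma\sigma')(u(t,x))\ne0$ for some $x\in U$. In a fixed enumeration, take the first pair $(B,B')$ such that $B'\subset B$ is a ball with rational center and radius, and $(\sigma\sigma')(u(t,\cdot))$ has no zero in $\overline{B'}$. This choice is a Borel function of $t$ and of the observation.

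Since $q=0$, formula (14) gives $J=-\Xi/\sigma'(u)$ on $B'$. By Proposition 2 and Fubini's theorem, for almost every $t\in\mathcal T$ we know $J(t,\cdot)$ almost everywhere on $B'$. This function is smooth, so its derivatives at the center of $B'$ are limits of mollifications. The parameter $\theta$ is given by Proposition 1. By (11) and Lemma 3 we obtain $(1-\chi)u_t$. Adding the observed function $\chi u_t$ gives $u_t$. Every step is a Borel operation, and together they define $\Theta$.

Assume now that $\sigma$ is constant on no interval. For $t\in I\setminus\mathcal T$, the function $u_t$ is constant on $U$, so $v_t$ is a multiple of the smooth function $\chi$. Then $N^{2H}(\Pi_Nv)^2\to0$ uniformly on $(I\setminus\mathcal T)\times B$. By (9), $\sigma(u)=0$ almost everywhere on this set. This proves the last two statements. ∎

For $E\subset(0,\infty)\times\mathbb R^d$, let $\mathcal G(E)$ be the completed $\sigma$-field generated by $\{u(t,x):(t,x)\in E\}$.

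**Corollary 1.** In the setting of Theorem 1, assume that $\sigma$ has no zeros and is constant on no interval. Let $u$ be the solution of (1) on $\mathbb R^d$. Then

$$\mathcal G(I\times U)=\mathcal G(I\times\mathbb R^d).\tag{16}$$

Moreover:

1. For every $t>0$ and $x\in\mathbb R^d$, the whole profile $u(t,\cdot)$ is measurable with respect to the germ $\bigcap_{0<r<t}\mathcal G([t-r,t]\times B(x,r))$.
2. If the sequence $(t_i,x_i)$ is dense in $I\times U$, then for all $t\in I$ and $y\in\mathbb R^d$,
$$\mathbf E\big[u(t,y)\mid u(t_i,x_i),\ i\le n\big]\longrightarrow u(t,y)$$
almost surely and in $L^2(\Omega)$.

*Proof.* The solution is continuous, so each value $u(t,y)$ is a limit of local averages. Hence Theorem 1 gives (16). The first point follows because the window is arbitrary. The second follows from continuity and the martingale convergence theorem. ∎

**Remark 1.** For the parabolic Anderson model, $\sigma(z)=z$, Theorem 1 recovers $u(t,\cdot)$ at almost every time at which it does not vanish identically in $U$.

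### 3.3 Bounded domains and a variable drift coefficient

Since $\Theta$ does not depend on the equation outside $U$, it applies when the domain is unknown.

**Corollary 2.** In the setting of Theorem 1, assume that $\sigma$ has no zeros and is constant on no interval. Let $u$ solve the Dirichlet problem in an arbitrary open set $D\supset U$. Then $\theta$ and $\overline D$ are observable. In particular, different pairs $(\theta,\overline D)$ give mutually singular laws of $u|_{I\times U}$.

*Proof.* Proposition 1 gives $\theta$, and Theorem 1 gives $u$ almost everywhere on $I\times\mathbb R^d$. If an open ball $B_0$ does not meet $\overline D$, then $u=0$ on $I\times B_0$. Otherwise $B_0$ contains a ball included in $D$. Proposition 1, applied in that ball, shows that almost surely $u$ is not zero almost everywhere on $I\times B_0$. We apply this test to all rational balls. ∎

We next let the drift parameter depend on the position. Let $\vartheta:\mathbb R^d\to[0,\infty)$ be bounded and measurable. We consider the operator in divergence form

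$$L_\vartheta f(x)=c_{d,\alpha}\,\mathrm{p.v.}\!\int\sqrt{\vartheta(x)\vartheta(y)}\;\frac{f(x)-f(y)}{|x-y|^{d+\alpha}}\,dy ,$$

which is the fractional conductivity operator of [6, 7]. For $\vartheta\equiv\theta$ it equals $\theta\Lambda$. For $\vartheta=\theta1_D$ it is $\theta$ times the regional fractional Laplacian of $D$. By a solution of

$$\partial_tu=-L_\vartheta u+b(u)+\sigma(u)\dot W\tag{17}$$

we mean a predictable field with uniformly bounded moments of all orders that satisfies the weak form of (17) for test functions in $C_c^\infty(U)$.

Solutions exist, for example, when $D$ is $\mathbb R^d$ or a bounded Lipschitz domain, and $\vartheta$ is bounded away from zero in $D$ and vanishes outside $D$. In that case [3, Theorem 1.1] gives a transition density bounded by $Ct^{-d/\alpha}$ on bounded time intervals, and the construction of Section 2.1 applies.

**Theorem 2.** Assume (2) and $d\ge\alpha$, and let $b$ be Lipschitz. Let $\sigma$ be $C^3$, with bounded derivatives of orders one to three. Assume that $\sigma$ has no zeros and is not affine with nonzero slope on any interval; a nonzero constant is allowed. Let $u$ be a solution of (17), where $\vartheta$ equals an unknown constant $\theta>0$ in $U$.

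Then $\vartheta$ is observable almost everywhere on $\mathbb R^d$. In particular, two such coefficients that differ on a set of positive measure give mutually singular laws of $u|_{I\times U}$.

*Proof.* Put $a=\sqrt{\vartheta/\theta}$, so that $a=1$ in $U$. For $f\in C_c^\infty(U)$, the definition of $L_\vartheta$ gives

$$L_\vartheta f=\theta a\Lambda f-qf,\qquad q=\theta c_{d,\alpha}\,\mathcal R(1-a)\in C^\infty(U).$$

Thus $au$ is a local solution with parameters $(\theta,q)$, and it equals $u$ in $U$. Proposition 1 gives $\theta$. Proposition 2 gives the field $\Xi$ almost everywhere on $I\times B$, where $J$ is the influx of $au$. By Lemma 3, it is enough to recover $q$ on some ball.

By Proposition 1, $u$ is not constant on $I\times B$, so its range is a nondegenerate interval. If $\sigma''$ vanishes on this interval, then so does $\sigma'$, by assumption. In that case $q=\Xi/\sigma(u)$.

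Otherwise we apply Lemma 2 to

$$\Psi(t,x,z)=\psi(t,x)\big[q(x)\sigma(z)-(J(t,x)+q(x)z)\,\sigma'(z)\big].$$

The field $\Psi(t,x,v)=\psi\,\Xi$ is observable, and $\partial_z\Psi=-\psi\,(J+qz)\,\sigma''(z)$. Hence

$$\int_{I\times B}\psi\,(J+qu)\,\sigma''(u)\,\sigma(u)^2$$

is observable for every mollifier $\psi$ with rational center and radius. This gives $J+qu$ almost everywhere on the nonempty relatively open set $\{\sigma''(u)\ne0\}$. On this set, by (14),

$$q=\frac{\Xi+(J+qu)\,\sigma'(u)}{\sigma(u)} .$$

In both cases we know $q$ on a ball. Lemma 3 gives $1-a$, and therefore $\vartheta=\theta a^2$. ∎

## 4 The case $d<\alpha$ and the additive noise

We now show that (16) fails when $d<\alpha$, and also for the linear equation with additive noise.

**Theorem 3.** Assume (2), and let $u$ be the solution of (1) on $\mathbb R^d$. Suppose that one of the following conditions holds:

1. $d=1<\alpha$, the functions $b,\sigma$ are Lipschitz, and $\inf|\sigma|>0$;
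2. $b=0$ and $\sigma$ is a nonzero constant.

Then $u|_{I\times\mathbb R^d}$ is not measurable with respect to $\mathcal G((0,T_2]\times U)$.

We will construct a shift of the noise, of finite energy, that changes the solution but leaves it unchanged in $U$. The combination of a feedback with Girsanov's theorem is standard in coupling arguments, see for example [12]. In the first case, our feedback is a potential of the critical order $\operatorname{dist}(x,U)^{-\alpha}$. Sharp estimates for such potentials are studied in [4]. We prove the few bounds that we need.

### 4.1 A kernel that vanishes in the window

Let $d=1<\alpha$ and $\delta(x)=\operatorname{dist}(x,U)$. Fix $p$ with

$$\alpha-\frac{1-\gamma}2<p<\alpha .\tag{18}$$

Let $G_t$ be the kernel of $e^{-t\theta\Lambda}$. It satisfies $G_t(z)\le Ct^{-1/\alpha}(1+t^{-1/\alpha}|z|)^{-1-\alpha}$.

**Lemma 4.** There exist $\lambda>0$ and symmetric kernels $0\le\Gamma_t(x,y)\le G_t(x-y)$ such that

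$$\int\Gamma_t(x,y)\delta(y)^pdy\le\delta(x)^p,\qquad \Gamma_t(x,y)\delta(y)^p\le Ct^{-1/\alpha}\delta(x)^p .\tag{19}$$

Moreover, for $\varphi\in C_c^\infty(\mathbb R\setminus\overline U)$,

$$\Gamma_t\varphi=\varphi-\int_0^t\Gamma_s\big(\theta\Lambda\varphi+\lambda\delta^{-\alpha}\varphi\big)ds .\tag{20}$$

*Proof.* Let $\varrho=(\varepsilon^2+\delta^2)^{1/2}$. This function is $1$-Lipschitz, its derivative is Lipschitz, and $|\varrho''|\le C/\varrho$. We split the integral that defines $\Lambda\varrho^p(x)$ at $|z|=\varrho(x)/2$. We use Taylor's formula for small $z$, and $\varrho(x+z)\le3|z|$ for large $z$. Since $p<\alpha$, we obtain $|\Lambda\varrho^p|\le C\varrho^{p-\alpha}$, uniformly in $\varepsilon$. For a large $\lambda$ independent of $\varepsilon$, it follows that

$$(\theta\Lambda+\lambda\varrho^{-\alpha})\varrho^p\ge\varrho^{p-\alpha}.$$

Let $\Gamma^\varepsilon_t$ be the Feynman–Kac kernel of $\theta\Lambda+\lambda\varrho^{-\alpha}$. Dynkin's formula gives

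$$\Gamma_t^\varepsilon\varrho^p+\int_0^t\Gamma^\varepsilon_s\varrho^{p-\alpha}ds\le\varrho^p .$$

We have $t^{p/\alpha}\le\varrho^p+t\varrho^{p-\alpha}$, and $\Gamma_s^\varepsilon1$ decreases in $s$. Therefore

$$t^{p/\alpha}\,\Gamma_t^\varepsilon1\le\frac1t\int_0^t\Gamma^\varepsilon_s\big(\varrho^p+t\varrho^{p-\alpha}\big)ds\le2\varrho^p .$$

Next, $\varrho(y)^p\le C(\varrho(z)^p+|y-z|^p)$ and $|z|^pG_t(z)\le Ct^{(p-1)/\alpha}$. By the Chapman–Kolmogorov equation,

$$\Gamma^\varepsilon_t(x,y)\varrho(y)^p\le Ct^{-1/\alpha}\big(\Gamma^\varepsilon_{t/2}\varrho^p+t^{p/\alpha}\,\Gamma^\varepsilon_{t/2}1\big)(x)\le Ct^{-1/\alpha}\varrho(x)^p .$$

As $\varepsilon\downarrow0$, the kernels $\Gamma^\varepsilon_t$ decrease to a kernel $\Gamma_t$ that satisfies (19). Identity (20) holds for $\Gamma^\varepsilon$, with $\varrho$ in place of $\delta$. It passes to the limit by dominated convergence. ∎

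### 4.2 A shift of the noise that is invisible in the window

Let $\|h\|_*^2=(2\pi)^{-d}\int|\hat h(\xi)|^2|\xi|^\gamma d\xi$. This is the norm dual to that of $\mathcal H$.

**Proposition 3.** Under either condition of Theorem 3, there are predictable fields $w$ and $h$ with the following properties. The field $w$ has bounded moments and vanishes on $[0,T_2]\times U$. With positive probability, it is not zero almost everywhere on $I\times\mathbb R^d$. The field $\tilde u=u+w$ has the same initial value as $u$, and

$$\partial_t\tilde u=-\theta\Lambda\tilde u+b(\tilde u)+\sigma(\tilde u)(\dot W+h)\ \text{ in }\mathbb R^d,\qquad \mathbf E\int_0^{T_2}\|h_t\|_*^2\,dt<\infty .\tag{21}$$

*Proof.* Fix a nonzero function $f\in C_c^\infty((T_1,T_2)\times(\mathbb R^d\setminus\overline U))$. Under the second condition, we take $w=f$ and $h=(\partial_tf+\theta\Lambda f)/\sigma$. From now on we assume the first condition.

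*Step 1: construction of $w$.* Write $b_w=b(u+w)-b(u)$ and $\sigma_w=\sigma(u+w)-\sigma(u)$. We solve

$$w(t,x)=\int_0^t\!\!\int\Gamma_{t-s}(x,y)\big[(f+b_w)(s,y)\,dy\,ds+\sigma_w(s,y)\,W(ds,dy)\big].$$

By (3) and (19),

$$\|\Gamma_t(x,\cdot)\delta^p\|_{\mathcal H}^2\le Ct^{-(1-\gamma)/\alpha}\delta(x)^{2p}.$$

The same bound holds with the weight $1$ in place of $\delta^p$, and $|f|\le C(1\wedge\delta^p)$. Hence the Picard iteration started from zero converges for both weights. For every $k$,

$$\|w(t,x)\|_k\le C\big(1\wedge\delta(x)^p\big).\tag{22}$$

In particular $w=0$ in $U$. Also $w=0$ for $t\le T_1$.

Define

$$F=f-\lambda\delta^{-\alpha}w\ \text{ in }\mathbb R\setminus\overline U,\qquad F=\theta\Lambda w=-\theta c_{1,\alpha}\mathcal Rw\ \text{ in }U .$$

Then

$$\partial_tw=-\theta\Lambda w+F+b_w+\sigma_w\dot W\tag{23}$$

in $\mathbb R\setminus\overline U$, by (20) and the stochastic Fubini theorem. It also holds in $U$, by the choice of $F$. If $w$ were almost surely zero almost everywhere on $I\times\mathbb R$, then (23) would force $f=0$.

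*Step 2: bounds on $F$.* Put

$$\ell(x)=1\wedge\operatorname{dist}(x,\partial U),\qquad M(x)=\ell(x)^{p-\alpha}(1+|x|)^{-\alpha}.$$

We claim that, for $x\notin\partial U$ and $|x-y|\le\ell(x)/4$,

$$\|F(t,x)\|_4\le CM(x),\qquad \|F(t,x)-F(t,y)\|_4\le CM(x)\Big(\frac{|x-y|}{\ell(x)}\Big)^H.\tag{24}$$

Let $x\in U$. For $z\notin U$ we have $\delta(z)\le|x-z|$ and $\ell(x)\le|x-z|$. So (22) gives $\|\partial_x^jF(t,x)\|_4\le C\ell(x)^{p-\alpha-j}$ for $j=0,1$, and (24) follows.

Let $x\notin\overline U$ and write $\ell=\ell(x)$. The field $(s,z)\mapsto w(\ell^\alpha s,x+\ell z)$ starts from zero. It satisfies (4) in $\{|z|<\frac12\}$, with forcing $\ell^\alpha(F+b_w)$, with coefficient $\ell^H\sigma_w$, and with a rescaled noise of the same law. By (22), the assumptions of Lemma 1 hold with $A=C\ell^p$. Hence

$$\|w(t,x)-w(t,y)\|_4\le C\ell^p\big(|x-y|/\ell\big)^H .\tag{25}$$

Together with (22), this proves (24).

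*Step 3: the endpoints of $U$.* Let $\varphi\in C_c^\infty(\mathbb R)$. Let $\eta_r$ be a standard cutoff that equals one within distance $r$ of $\partial U$ and zero beyond distance $2r$. Equation (23) holds for the test function $(1-\eta_r)\varphi$. Moreover,

$$|\Lambda(\eta_r\varphi)(y)|\le Cr\big(r+\operatorname{dist}(y,\partial U)\big)^{-1-\alpha}.$$

By (22) and (18),

$$\mathbf E|\langle w_t,\Lambda(\eta_r\varphi)\rangle|\le Cr^{1+p-\alpha}\longrightarrow0\quad\text{as }r\to0.$$

The other terms containing $\eta_r\varphi$ tend to zero by (3) and the integrability of $M$. So (23) holds in $\mathbb R$. This is the equation in (21), with $h=F/\sigma(\tilde u)$.

*Step 4: the energy.* The function $1/\sigma$ is bounded and Lipschitz, and $F=0$ before time $T_1$. By (25) and by (7) for $u$, the field $h$ satisfies (24) with $\|\cdot\|_2$ in place of $\|\cdot\|_4$.

If $\gamma=0$, then $\mathbf E\|h_t\|_*^2\le C\int M^2<\infty$. If $0<\gamma<1$, then

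$$\|h_t\|_*^2=C\iint\frac{|h_t(x)-h_t(y)|^2}{|x-y|^{1+\gamma}}\,dx\,dy .$$

We use the second bound in (24) when $|x-y|\le\frac14\max(\ell(x),\ell(y))$, and the first bound otherwise. The condition $\alpha>1$ means that $2H>\gamma$, so the integral converges near the diagonal. We obtain

$$\mathbf E\|h_t\|_*^2\le C\int M(x)^2\ell(x)^{-\gamma}dx .$$

This is finite, because $2(p-\alpha)-\gamma>-1$ by (18). ∎

*Proof of Theorem 3.* Let $\tau_n$ be the first time at which $\int_0^t\|h_s\|_*^2ds$ reaches $n$, with $\tau_n=\infty$ if this does not happen by time $T_2$. By Girsanov's theorem, $W+\int_0^{\cdot\wedge\tau_n}h_sds$ is a Wiener process with the covariance of $W$ under an equivalent probability $P_n$. The density of $P_n$ has all moments, so $\tilde u$ has bounded moments under $P_n$.

Let $u^n$ be the solution of (1) driven by this process. Its law under $P_n$ is the law of $u$. By (21) and uniqueness, $u^n=\tilde u$ up to time $\tau_n$. Since $P(\tau_n=\infty)\to1$, the law of $\tilde u$ on $[0,T_2]\times\mathbb R^d$ is absolutely continuous with respect to that of $u$.

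Suppose that $u|_{I\times\mathbb R^d}$ is almost surely a Borel function of $u|_{(0,T_2]\times U}$. Then the same function recovers $\tilde u$. But $\tilde u=u$ in $U$, so $w=0$ almost everywhere on $I\times\mathbb R^d$, almost surely. This contradicts Proposition 3. ∎

Corollary 1 and Theorem 3 give the announced dichotomy.

**Corollary 3.** Assume (2), and let $b$ be Lipschitz. Let $\sigma$ be Lipschitz, $C^2$, bounded away from zero and constant on no interval. Then the solution of (1) satisfies $\mathcal G(I\times U)=\mathcal G(I\times\mathbb R^d)$ if and only if $d\ge\alpha$.

For the orders $\alpha\in(1,2)$ considered in [18], the window therefore determines the solution exactly when $d\ge2$.

## 5 Conclusion

The leading term of the quadratic variation gives the drift parameter at the place of observation, as in [18]. When $d\ge\alpha$, the variation (13) also detects the action of the rest of the space on that place. Under the assumptions of Corollary 3, this action reveals the entire solution, and the condition $d\ge\alpha$ is necessary. For the linear equation with additive noise the solution is not revealed, but Theorem 2 still recovers a drift coefficient in divergence form that is constant in the window.

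These results assume exact observations, and we have proved no rate of convergence for the reconstruction. The inversion in Lemma 3 is severely ill-posed, so we expect slow rates from discrete data. Three other cases remain open: observations at a single time, the nonlinear equation with $\alpha=2$ and $d\ge2$, and Theorem 2 with a nonconstant affine diffusion coefficient.
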